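# CONTROLLED MARKOV PROCESSES UNDER DOEBLIN'S CONDITION: EXACT THRESHOLDS FOR AVERAGE OPTIMALITY AND VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

We study average-reward control on Borel spaces, with bounded rewards, compact action sets and the usual continuity in the action, under Doeblin's condition imposed uniformly in the actions. The strength of the condition is measured by a number $m$. A transition law majorized by a measure of total mass $m$ is an example, and the classical contraction argument applies when $m<2$. We prove that an optimal stationary policy exists whenever $m<3$, and that 3 is sharp. For every finite $m$, if the optimal average reward is constant, then value iteration has an asymptotic period, and the possible periods are exactly the orders of permutations of $\lfloor m\rfloor$ letters. For minimax models whose average values converge uniformly to a constant, the threshold is 4. If $2\le m<4$, the possible periods are exactly $1,\dots,2\lfloor 2/(4-m)\rfloor$. At $m=4$ every period occurs and, with infinite action sets, the iterates can be independent coin tosses.

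## 1. INTRODUCTION

Hernández-Lerma [8] obtains approximations and optimal adaptive policies for average-reward controlled Markov processes (CMP's) from the fact that, under suitable ergodicity conditions, the dynamic programming operator contracts the span seminorm. One of these conditions, which goes back to Gubenko and Statland [7], is
$$q(\cdot\mid x,a)\le\nu(\cdot)\quad\text{for all }(x,a),\qquad \nu(X)<2 .$$
The first half says only that the transition densities have an integrable envelope. The second half is restrictive: it excludes multiple recurrent classes and periodic motion. We determine what happens to optimal policies and to value iteration (VI) when it is dropped.

We use a normalized form $D(m)$ of Doeblin's condition. It holds when $q\le\nu$ and $\nu(X)=m$, and it also allows singular transitions. Under the standing Assumptions 2.1, the results for CMP's are as follows.

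(i) If $m<3$, some stationary policy is optimal for all initial states, although the optimal reward may depend on the state and the optimality equation may be unsolvable. At $m=3$ there may be no optimal policy.

(ii) If $m<\infty$ and the optimal reward is a constant $j^*$, the VI functions satisfy $v_{n+p}-v_n\to pj^*$ uniformly, where $p$ is the order of a permutation of $\lfloor m\rfloor$ letters. In this setting the VI policy of [8] is always optimal if $m<3$, but not if $m=3$.

For minimax models whose average values converge uniformly to a constant, the answer is different.

(iii) An asymptotic period exists if $m<4$, and a given period $p\ge2$ is possible exactly when $m\ge 4-2/\lceil p/2\rceil$. At $m=4$ there may be no period.

When the optimality equation has a bounded solution, we also show that $v_n-nj^*$ converges uniformly to a cycle. This holds for CMP's with $m<\infty$, for minimax models with $m<4$, and for minimax models with $m<\infty$ and finite action sets.

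For uncontrolled chains, periodicity under Doeblin's condition is classical [5]. For controlled chains with $N$ states it is known from Schweitzer and Federgruen [14], and Akian and Gaubert [1] identified the periods as orders of permutations of $N$ letters. Bounded orbits of sup-norm nonexpansive maps of $\mathbb R^N$ approach cycles by results of Nussbaum [12], Sine [15] and others. Lemmens and Scheutzow [11] obtained the bound $\binom N{\lfloor N/2\rfloor}$ for minimax operators. These theorems use finite dimension and bounded orbits, whereas our period bounds need neither. Convergence theorems on general spaces, such as [2, 8], impose hypotheses that rule out oscillation.

Concerning existence, Kurano [10] obtained a best pair of initial state and policy under Doeblin's condition, and optimal policies under further hypotheses. Yu [16] used majorization, together with bounds on relative discounted values, to obtain the optimality inequality. Nonexistence with three states is known from Bather [3], so the new part of (i) is the positive one.

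We do not obtain convergence rates, and we do not treat VI when the optimal reward depends on the initial state.

### Organization of the paper

Section 2 describes the model and Condition $D(m)$. Section 3 proves the existence theorem. Sections 4 and 5 state the VI theorems for CMP's and minimax models, with examples showing sharpness. Section 6 gives an application to adaptive control. The main parts of the VI theorems are proved in Section 7.

### Terminology and notation

$M(X)$ is the space of bounded Borel functions on $X$, with supremum norm $\|\cdot\|$. For measures, $\|\cdot\|$ is the variation norm. We write $\sup u$ for $\sup_xu(x)$, and $qu(k)$ for $\int u(y)\,q(\mathrm dy\mid k)$.

## 2. PRELIMINARIES

### The control model

A CMP $(X,A,q,r)$ has Borel state and action spaces $X$ and $A$, and nonempty sets $A(x)$ of admissible actions with Borel graph $\mathbb K$. The transition law $q$ is a stochastic kernel on $X$ given $\mathbb K$, and the reward $r$ is a Borel function on $\mathbb K$.

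Policies $\delta$ may be randomized and history dependent. The set $\mathbb F$ of Borel selectors $f(x)\in A(x)$ is identified with the set of stationary policies. Put
$$J(\delta,x):=\liminf_{n}n^{-1}\mathsf E_x^\delta\sum_{t=0}^{n-1}r(x_t,a_t),\qquad J^*(x):=\sup_\delta J(\delta,x),$$
and let $\bar J(\delta,x)$ be the corresponding upper limit. A policy is *optimal* if $J(\delta,\cdot)=J^*$. All our CMP's satisfy the standing hypotheses of [8].

**2.1 Assumptions.**

(a) Each $A(x)$ is compact.

(b) $|r|\le R<\infty$, and $r(x,\cdot)$ is continuous for each $x$.

(c) $qv(x,\cdot)$ is continuous for each $x$ and each $v\in M(X)$.

We use the following selection theorem [9]. If a Borel function on $\mathbb K$ is upper semicontinuous in $a$, then its maximum over $A(x)$ is Borel in $x$ and is attained by some $f\in\mathbb F$. Infinite values are handled by composing with $\arctan$. In particular,

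**2.2** $$Tv(x):=\max_{a\in A(x)}\{r(x,a)+qv(x,a)\}$$

maps $M(X)$ into itself. It is convex, commutes with the addition of constants, and satisfies

**2.3** $$\sup(Tu-Tu')\le\sup_kq(u-u')(k)\le\sup(u-u').$$

Hence $T$ is monotone and nonexpansive.

A *bounded solution of the optimality equation* (OE) is a pair $j^*\in\mathbb R$, $v^*\in M(X)$ with $j^*+v^*=Tv^*$. If one exists, then $J^*\equiv j^*$ [8, Theorem 2.4], and $T^nv-nj^*$ is bounded for each $v\in M(X)$.

### Doeblin's condition

**2.4 Condition $D(m)$.** There is a measure $\nu$ with $\nu(X)=m<\infty$ such that, for all sequences of Borel sets $B_i$ and points $k_i\in\mathbb K$,
$$q(B_i\mid k_i)\to1\quad\text{implies}\quad\liminf_i\nu(B_i)\ge1 .$$

Equivalently, $\sup\{q(B\mid k):k\in\mathbb K,\ \nu(B)\le c\}<1$ for each $c<1$. We fix $\varepsilon>0$ such that
$$\nu(B)\le\tfrac12\quad\text{implies}\quad q(B\mid k)\le1-\varepsilon\quad\text{for all }k .$$
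Clearly $m\ge1$, and $D(m)$ implies $D(m')$ for $m'>m$.

**2.5 Remarks.** (a) If $q(\cdot\mid k)\le\nu$ for all $k$, then $D(\nu(X))$ holds. In particular, a model with $N$ states satisfies $D(N)$.

(b) If $q(\cdot\mid k)\ge\mu\ne0$ for all $k$, then $D(1)$ holds with $\nu=\mu/\mu(X)$.

(c) The condition $\|q(\cdot\mid k)-q(\cdot\mid k')\|\le2\alpha<2$ used in [8] implies $D(1/(1-\alpha))$: take $\nu=q(\cdot\mid k_0)/(1-\alpha)$ for any $k_0$. Conversely, $D(m)$ with $m<2$ implies this condition. Otherwise there would be sets with $q(B_i\mid k_i)\to1$ and $q(X\setminus B_i\mid k_i')\to1$.

(d) Doeblin's hypothesis, uniform in $k$, asks for a finite measure $\nu_0$ and $c>0$ such that $\nu_0(B)\le c$ implies $q(B\mid k)\le1-c$. Taking $\nu=\nu_0/c$ shows that it is equivalent to $D(m)$ for some finite $m$.

The following maximum principle will take the place of span contraction.

**2.6 Lemma.** Assume $D(m)$. Let $u_i,u_i'\in M(X)$ and $b_i:=\sup(u_i-u_i')$. If $b_i-\sup(Tu_i-Tu_i')\to0$, then
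$$\liminf_i\nu\{u_i-u_i'\ge b_i-\eta\}\ge1\quad\text{for every }\eta>0 .$$

Proof. By 2.3 there are $k_i$ with $q(b_i-u_i+u_i')(k_i)\to0$. The integrands are nonnegative, so by Markov's inequality the displayed sets have $q(\cdot\mid k_i)$-probability tending to 1. □

## 3. OPTIMAL STATIONARY POLICIES

**3.1 Theorem.** Assume 2.1 and $D(m)$. Suppose that either (a) $m<3$, or (b) $J^*$ is constant. Then there is $f\in\mathbb F$ such that
$$J(f,x)\ge\bar J(\delta,x)\quad\text{for every policy }\delta\text{ and every }x\in X .$$

Call a nonempty Borel set $Z$ a *trap* if $q(Z\mid x,a)=1$ for all $x\in Z$ and $a\in A(x)$. The next lemma uses the vanishing discount method, as in [13], with $D(m)$ replacing the usual bound on relative values; compare [10, 16].

**3.2 Lemma.** For every trap $Z$ there are a number $g$, a nonempty Borel set $C\subset Z$ and $f\in\mathbb F$ such that:

(a) for each $\eta>0$ there is $K$ with $\mathsf E_x^\delta\sum_{t<n}r(x_t,a_t)\le n(g+\eta)+K$ for all $n$, $\delta$ and $x\in Z$;

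(b) $q(C\mid x,f(x))=1$ and $J(f,x)=g$ for all $x\in C$.

Proof. Restrict the model to $Z$. Let $V_\beta$ be the bounded solution of $V_\beta=\max_a\{r+\beta qV_\beta\}$, where $\frac12\le\beta<1$. Put $g_\beta:=(1-\beta)\sup V_\beta$ and $u_\beta:=\sup V_\beta-V_\beta\ge0$. Then $|g_\beta|\le R$ and
$$u_\beta=\min_a\{g_\beta-r+\beta qu_\beta\}.$$
Choose $\beta_n\uparrow1$ with $g_{\beta_n}\to g$. The equation gives $r\le g_\beta+qu_\beta-u_\beta$, and summing along a trajectory proves (a).

At a state where $u_\beta\le1$, a minimizing action satisfies $qu_\beta\le K_0:=2(1+2R)$. The set $\{u_\beta\le2K_0/\varepsilon\}$ then has probability greater than $1-\varepsilon$, so its $\nu$-measure exceeds $\frac12$. Since $\nu$ is finite, some point belongs to this set for infinitely many $\beta_n$. Thus $u:=\liminf_nu_{\beta_n}$ is finite on a nonempty set $C:=\{u<\infty\}$.

The bounded functions $U_n:=\min\{n,\inf_{l\ge n}\beta_lu_{\beta_l}\}$ increase to $u$, and $u\ge\min_a\{g-r+qU_n\}$ for every $n$. For an increasing sequence of continuous functions on a compact set, the limit of the minima is the minimum of the limit. Hence
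$$u\ge\min_a\{g-r+qu\}.$$
The expression in braces is lower semicontinuous in $a$, so some $f\in\mathbb F$ attains the minimum. For $x\in C$ we have $qu(x,f(x))<\infty$, and therefore $q(C\mid x,f(x))=1$. Iteration gives $\mathsf E_x^f\sum_{t<n}r(x_t,a_t)\ge ng-u(x)$, which together with (a) proves (b). □

Proof of Theorem 3.1. We decompose $X$ in the spirit of [3], starting with $Z_0:=X$. Given a trap $Z_{i-1}$, take $g_i,C_i,f_i$ from Lemma 3.2 and define
$$G_{i,0}:=C_i,\qquad G_{i,n+1}:=G_{i,n}\cup\{x\in Z_{i-1}:\max_aq(G_{i,n}\mid x,a)>0\}.$$
The set $Z_i:=Z_{i-1}\setminus\bigcup_nG_{i,n}$ is a trap or is empty. The $C_i$ are disjoint, and $\nu(C_i)\ge1$ by $D(m)$. Hence the construction ends after $l\le m$ steps. Note that $J^*=g_i$ on $C_i$.

Put $f:=f_i$ on $C_i$. Let $Y:=X\setminus\bigcup_iC_i$, and let $\tau$ be the first time outside $Y$. However $f$ is defined on $Y$, Fatou's lemma gives
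$$J(f,x)\ge\mathsf E_x^fJ(f,x_n)\quad\text{for all }n.\tag{1}$$

*Case 1: all the $g_i$ are equal.* This covers hypothesis (b) and the case $l=1$. On $G_{i,n+1}\setminus G_{i,n}$, let $f$ maximize $q(G_{i,n}\mid x,\cdot)$. Then $\psi(x):=\mathsf P_x^f(\tau=\infty)<1$ for every $x$.

Choose $\eta>0$ with $\nu\{\psi>1-\eta\}\le\frac12$. It follows that $\psi(x)\le q\psi(x,f(x))\le1-\eta\varepsilon$. The Markov property gives $\psi(x)\le(1-\eta\varepsilon)\mathsf P_x^f(\tau>n)$, and letting $n\to\infty$ shows that $\psi=0$. By (1), $J(f,\cdot)\ge g_1$. By Lemma 3.2(a), $\bar J(\delta,\cdot)\le g_1$ for every $\delta$.

*Case 2: $m<3$ and $l=2$.* Now $\nu(Y)\le m-2<1$, so $\gamma:=\sup_kq(Y\mid k)<1$. By contraction, there is $g\in M(X)$ such that
$$g=g_i\ \text{ on }C_i,\qquad g(x)=\max_aqg(x,a)\ \text{ on }Y,$$
and $\|g\|\le R$. Let $f$ attain this maximum on $Y$. Then $g(x_n)$ is a martingale under $f$, and (1) gives $J(f,x)\ge g(x)-2R\gamma^n$.

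Under any policy, $g(x_{n\wedge\tau})$ is a supermartingale. Since $C_i\subset Z_{i-1}$, we may apply Lemma 3.2(a) from time $\tau$ on the event $\{\tau\le n\}$. This yields
$$\bar J(\delta,x)\le\mathsf E_x^\delta g(x_{n\wedge\tau})+2R\gamma^n\le g(x)+2R\gamma^n .$$
Letting $n\to\infty$ completes the proof. □

**3.3 Example ($m=3$).** Let $X=[0,1]$, with 0 and 1 absorbing, and let the reward be 1 in state 1 and zero elsewhere. In $x\in(0,1)$ there are two actions. *Waiting* draws the next state uniformly from $(0,1)$. *Stopping* leads to 1 with probability $x$ and to 0 otherwise.

The law is majorized by Lebesgue measure plus unit masses at 0 and 1. On $(0,1)$ we have $J^*=1$. But a policy that stops at time $\tau$ earns $\mathsf E[x_\tau;\tau<\infty]<1$, so no policy is optimal.

## 4. VALUE ITERATION

Fix $v_0\in M(X)$ and put $v_n:=T^nv_0$. For $n\ge1$, let $f_n\in\mathbb F$ be any selector attaining the maximum in $v_n=Tv_{n-1}$, and let $f_0$ be arbitrary. The *VI policy* of [8, Definition 3.8] uses $a_t=f_t(x_t)$.

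**4.1 Definition.** Suppose that $v_n/n$ converges uniformly to a constant $j^*$. The *asymptotic period* of $\{v_n\}$ is the least integer $p\ge1$, if there is one, such that $\|v_{n+p}-v_n-pj^*\|\to0$.

Let $P$ be the least even common multiple of $1,\dots,\lfloor m\rfloor$. Thus $P=2$ when $m<3$.

**4.2 Theorem.** Assume 2.1 and $D(m)$, and suppose that $J^*$ is a constant $j^*$. Then:

(a) $v_n/n\to j^*$ uniformly.

(b) The asymptotic period $p$ exists and is the order of a permutation of $\lfloor m\rfloor$ letters. In particular, $p$ divides $P$.

(c) If the OE has a bounded solution, then $v_n-nj^*$ converges uniformly along each residue class modulo $p$.

(d) The policy $a_t=f_{(P-1)t}(x_t)$ is optimal. In particular, every VI policy is optimal if $m<3$.

Every period allowed by (b) occurs. To see this, let a permutation move $\lfloor m\rfloor$ states, with $r=0$ and $v_0$ injective.

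Proof. Parts (b) and (c) are proved in Section 7, using (a).

(a) Apply Lemma 3.2 with $Z=X$. Its constant $g$ equals $j^*$, so $\limsup_n\sup v_n/n\le j^*$. Also, $\liminf_nv_n(x)/n\ge J^*(x)=j^*$ for each $x$.

Let $\ell:=\liminf_n\inf v_n/n\ge-R$, and suppose that $\ell<c<j^*$. Then $\nu\{v_n<cn\}\to0$, so for large $n$,
$$\inf v_{n+1}\ge-R+(1-\varepsilon)\min\{\inf v_n,cn\}+\varepsilon cn .$$
This gives $\ell\ge(1-\varepsilon)\ell+\varepsilon c$, a contradiction.

(d) Put $u_n:=v_n-nj^*$ and $n_t:=(P-1)t$. For $t\ge1$,
$$\mathsf E\,r(x_t,a_t)-j^*=\mathsf E\,u_{n_t}(x_t)-\mathsf E\,u_{n_t-1}(x_{t+1}).$$
Since $n_{t-1}-1=n_t-P$, the sum over $1\le t\le N$ is bounded in absolute value by
$$\|u_{n_1}\|+\|u_{n_N-1}\|+\sum_{t=2}^N\|u_{n_t}-u_{n_t-P}\| .$$
By (a) and (b), this is $o(N)$. □

**4.3 Remark.** Constancy of $J^*$ is weaker than solvability of the OE, already for $m=2$. Let state 0 be absorbing with reward zero. In state 1, let action $a\in[0,1]$ earn $\sqrt a$ and lead to 0 with probability $a$. The expected $n$-stage reward is at most $\sqrt n$, so $J^*=0$. The OE would require $\sqrt a\le a(v^*(1)-v^*(0))$ for all $a$, which is impossible.

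**4.4 Example ($m=3$).** Let $X=A=\mathbb Z/3\mathbb Z$, the action being the next state. The move $x\to x+1$ earns 0 and the other moves earn $-1$. The OE holds with $j^*=0$ and $v^*=0$.

If $v_0=\mathbf 1_{\{0\}}$, then $v_n=\mathbf 1_{\{-n\}}$, and $f_n(x):=1-n$ is a maximizer. The resulting VI policy makes the move $x\to x-1$ at every time $t\ge2$, so its average reward is $-1$.

## 5. MINIMAX CONTROL MODELS

Now let an opponent choose $b$ from a nonempty set $B(x)$. Write $k=(x,a,b)$ and
$$Tv(x):=\sup_{a\in A(x)}\inf_{b\in B(x)}\{r(k)+qv(k)\}.$$
This covers robust control and, with mixed actions, zero-sum stochastic games. In place of 2.1, we assume only that $r$ is bounded and that $T$ maps $M(X)$ into itself.

Condition $D(m)$, the OE and Definition 4.1 keep their meaning. Inequality 2.3 and Lemma 2.6 remain valid, but $T$ need not be convex.

**5.1 Theorem.** Let a minimax model satisfy $D(m)$, and suppose that $v_n/n$ converges uniformly to a constant $j^*$, as it does when the OE has a bounded solution.

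(a) If $m<4$, the asymptotic period exists and satisfies
$$p\le\max\Big\{1,\ 2\Big\lfloor\frac2{4-m}\Big\rfloor\Big\}.$$

(b) If $m<4$ and the OE has a bounded solution, then $v_n-nj^*$ converges uniformly along each residue class modulo $p$.

(c) Let $m$ be any finite number. Suppose that the OE has a bounded solution and that, for each $x$, the family $\{q(\cdot\mid x,a,b)\}_{a,b}$ is relatively compact in variation norm. Then the asymptotic period exists and the conclusion of (b) holds.

The compactness in (c) holds for finite action sets and their mixed extensions. The theorem is proved in Section 7. The next example shows that every period allowed by (a) occurs, and that the period in (c) has no bound once $m\ge4$.

**5.2 Example.** Let $p\ge2$, and let $X$ consist of the subsets of $\mathbb Z/p\mathbb Z$ with $\lfloor p/2\rfloor$ elements. Let $\nu$ be uniform with total mass
$$m_p:=\frac{p(p-1)}{\lfloor p^2/4\rfloor}=4-\frac2{\lceil p/2\rceil}.$$
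For $s\ne t$, the set $Y_{s,t}:=\{y:s\in y,\ t\notin y\}$ has $\nu$-measure exactly 1.

In state $x$, the controller chooses $a\in x$ and the opponent chooses $b\notin x$. The next state is uniform on $Y_{a-1,b-1}$, and $r=0$. Thus $q\le\nu$, and $(0,0)$ solves the OE.

Put $v_n(x):=\mathbf 1\{n\in x\}$. If $n+1\in x$, the choice $a=n+1$ forces $qv_n=1$. Otherwise, the choice $b=n+1$ forces $qv_n=0$. Hence $Tv_n=v_{n+1}$, and the period is $p$.

**5.3 Example ($m=4$).** Let $X$ consist of all subsets of $\mathbb Z$, with the fair coin-tossing measure $\mu$. Take $A(x)=x\cup\{\infty\}$, $B(x)=(\mathbb Z\setminus x)\cup\{\infty\}$ and $r=0$. Let $q(\cdot\mid x,a,b)$ be $\mu$ conditioned on $a-1\in y$ and $b-1\notin y$, a condition being omitted when the corresponding action is $\infty$. Then $q\le4\mu$, and $(0,0)$ solves the OE.

As before, $v_n(x)=\mathbf 1\{n\in x\}$ is a VI sequence. Its terms are independent fair bits under $\mu$, and it has no asymptotic period.

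The action sets are compact in the one-point compactification of $\mathbb Z$. Approximating $v$ in $L^1(\mu)$ by functions of finitely many coordinates shows that $qv(x,a,b)$ is continuous in $(a,b)$. So the example even satisfies the analogue of Assumptions 2.1.

## 6. ADAPTIVE CONTROL MODELS

Consider CMP's $(X,A,q(\theta),r(\theta))$ that depend measurably on a parameter in a Borel space and satisfy 2.1 with a common bound $R$. Let $\theta$ be the true value, and let $\theta_t$ be an estimate based on the history at time $t$.

The nonstationary value iteration (NVI) scheme of [6, 8] is $\bar v_{t+1}:=T_{\theta_t}\bar v_t$, with $\bar v_0\in M(X)$. An *NVI policy* takes at time $t$ a measurably chosen maximizer in this equation at $x_t$. Put
$$\varrho(t):=\sup_k|r(k,\theta_t)-r(k,\theta)|,\qquad\pi(t):=\sup_k\|q(\cdot\mid k,\theta_t)-q(\cdot\mid k,\theta)\| .$$
We retain the summability hypothesis of [8].

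**6.1 Theorem.** Suppose that the true model satisfies $D(m)$ and that its OE has a bounded solution $(j^*,v^*)$. Suppose also that $\sum_t(\varrho(t)+\pi(t))<\infty$ almost surely under an NVI policy. Then:

(a) Almost surely, $\bar v_t-tj^*$ converges uniformly along each residue class modulo $P$.

(b) If $m<3$, then $n^{-1}\sum_{t<n}r(x_t,a_t,\theta)\to j^*$ almost surely, and the policy is optimal.

Proof. Write $T,q,r$ for the true model, and put $u_t:=\bar v_t-tj^*$.

(a) Since $T_{\theta_t}$ is nonexpansive,
$$\|u_{t+1}-v^*\|\le\|u_t-v^*\|+\varrho(t)+\pi(t)\|v^*\| .$$
Thus $\{u_t\}$ is bounded, and $e_t:=\varrho(t)+\pi(t)\|u_t\|$ is summable. For every $N$ and $n$,
$$\|u_{N+n}-(T^nu_N-nj^*)\|\le\sum_{t\ge N}e_t .$$
By Theorem 4.2(b) and (c), $\{u_t\}$ is Cauchy along each residue class.

(b) Let $\xi_t:=u_t(x_{t+1})-qu_t(x_t,a_t)$. These are martingale differences with conditional variances at most $\|u_t\|^2$, so $n^{-1}\sum_{t<n}\xi_t\to0$ almost surely. Up to an error of at most $e_t$,
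$$r(x_t,a_t)-j^*=u_{t+1}(x_t)-u_t(x_{t+1})+\xi_t .$$
Sum over $t$ and use $\|u_{t+1}-u_{t-1}\|\to0$, which follows from (a) with $P=2$. This gives the almost sure limit, and bounded convergence gives optimality. □

Example 4.4 shows that (b) fails at $m=3$, even with exact estimates.

## 7. APPENDIX: Proof of Theorems 4.2(b), (c) and 5.1

Subtracting $j^*$ from $r$, we assume throughout that $\|v_n\|=o(n)$.

### The limiting increments

For $h\in\mathbb Z$, inequality 2.3 shows that
$$d(h):=\lim_n\sup(v_{n+h}-v_n)$$
exists and that $|d(h)|\le\|v_{|h|}-v_0\|=o(|h|)$. The function $d$ is subadditive, and $d(nh)\le nd(h)$ then implies $d(h)\ge0$.

Put $v_n:=v_0$ for $n<0$, and $L:=\|v_1-v_0\|$. Let $\Pi$ be the set of functions $\varphi:\mathbb Z\to\mathbb R$ with $\varphi(0)=0$ and $|\varphi(t+1)-\varphi(t)|\le L$. It is compact and metrizable in the product topology, and it contains the functions
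$$\varphi_{n,x}(t):=v_{n+t}(x)-v_n(x).$$
The shift $\sigma\varphi(t):=\varphi(t+1)-\varphi(1)$ is a homeomorphism of $\Pi$ taking $\varphi_{n,x}$ to $\varphi_{n+1,x}$.

Let $\lambda_n$ be the image of $\nu$ under $x\mapsto\varphi_{n,x}$. Fix $n_i\to\infty$ such that $\lambda_{n_i}$ converges weakly to a measure $\lambda$. This measure has mass $m$ and is carried by
$$\Sigma:=\{\varphi\in\Pi:\varphi(t)-\varphi(s)\le d(t-s)\ \text{ for all }s,t\}.$$
Define
$$E(s,t):=\{\varphi\in\Sigma:\varphi(t)-\varphi(s)=d(t-s)\},\qquad\mathcal N:=\{h:d(h)=0\}.$$

**7.1 Lemma.** (a) $\lambda(E(s,t))\ge1$ for all $s,t$.

(b) $\mathcal N$ is a subgroup of $\mathbb Z$. The asymptotic period $p$ exists if and only if $\mathcal N\ne\{0\}$, and then $\mathcal N=p\mathbb Z$.

Proof. (a) Lemma 2.6 applies to $v_{n_i+t}$ and $v_{n_i+s}$. By weak convergence, the closed set $\{\varphi(t)-\varphi(s)\ge d(t-s)-\eta\}$ has $\lambda$-measure at least 1. Let $\eta\downarrow0$.

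(b) Subadditivity shows that $\mathcal N$ is closed under addition. Let $h\in\mathcal N$. Each difference $\varphi(lh)-\varphi((l+1)h)$ is nonnegative on $\Sigma$, and by (a) it equals $d(-h)$ on a set of measure at least 1. Summing over $0\le l<n$ and integrating gives
$$n\,d(-h)\le m\,d(-nh)=o(n).$$
Hence $-h\in\mathcal N$. Finally, $\|v_{n+h}-v_n\|\to\max\{d(h),d(-h)\}$. □

### Proof of Theorem 4.2(b)

If $n\ge1$ and $a=f_n(x)$, then $v_{n+s}(x)\ge r(x,a)+qv_{n+s-1}(x,a)$ for $s\ge0$, with equality at $s=0$. Therefore

**7.2** $$\varphi_{n,x}(s)\ge\int\varphi_{n-1,y}(s)\,q(\mathrm dy\mid x,f_n(x)),\qquad s\ge0 .$$

Fix an integer $h\ge1$ and $\eta>0$, and put
$$\Phi(\varphi):=\varphi(h)-\eta\sum_{s\ge1}2^{-s}\exp(-\varphi(s)/s).$$
This function is continuous on $\Pi$. As a function of $(\varphi(s))_{s\ge1}$, it is strictly increasing and strictly concave. By 7.2 and Jensen's inequality, $c_n:=\inf_x\Phi(\varphi_{n,x})$ is nondecreasing. Let $c$ be its limit.

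Call a sequence $w=(w(s))_{s\ge0}$ *$l$-attained* if, along a subsequence of $\{n_i\}$, there are states $x_i$ with $\varphi_{n_i-l,x_i}(s)\to w(s)$ for all $s\ge0$. By compactness there is a 0-attained $w$ with $\Phi(w)=c$. Put
$$H_l:=\{\varphi\in\Pi:\sigma^{-l}\varphi(s)=w(s)\text{ for all }s\ge0\}.$$
We claim that, for every $l\ge1$, $w$ is $l$-attained and $\lambda(H_l)\ge1$.

Suppose that $w$ is $(l-1)$-attained, with states $x_i$. Let $Q_i$ be the law of $\varphi_{n_i,y}$ when $y$ has distribution $q(\cdot\mid x_i,f_{n_i-l+1}(x_i))$. Pass to a subsequence along which $Q_i$ converges weakly to $Q$. Then $\Phi(\sigma^{-l}\varphi)\ge c$ for $Q$-almost all $\varphi$, and 7.2 gives
$$c=\Phi(w)\ge\Phi\Big(\int\sigma^{-l}\varphi\,Q(\mathrm d\varphi)\Big)\ge\int\Phi(\sigma^{-l}\varphi)\,Q(\mathrm d\varphi)\ge c .$$
Strict monotonicity and strict concavity force $Q(H_l)=1$.

Every closed neighbourhood $U$ of $H_l$ therefore has $Q_i(U)\to1$. Condition $D(m)$ gives $\liminf_i\lambda_{n_i}(U)\ge1$ along the subsequence, so $\lambda(U)\ge1$. Shrinking $U$, we obtain $\lambda(H_l)\ge1$. Moreover, a point in the support of $Q$ is a limit of functions $\varphi_{n_i,y_i}$, so $w$ is $l$-attained. The claim follows by induction.

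Since $\lambda$ is finite, two of the sets $H_l$ meet. Whenever $H_l$ meets $H_{l+e}$, we have $w(s+e)=w(s)+w(e)$ for all $s\ge0$. As $-d(-s)\le w(s)\le d(s)$, we have $w(s)=o(s)$, and so $w(e)=0$. Thus $w$ is periodic.

Let $e$ now denote its least period. Then $H_1,\dots,H_e$ are disjoint, and they lie in
$$\Pi_e:=\{\varphi\in\Pi:(\varphi(t))_{t\ge0}\text{ is periodic with least period }e\}.$$
Consequently $e$ belongs to $\mathcal E:=\{e\ge1:\lambda(\Pi_e)\ge e\}$.

The nonempty set $\mathcal E$ does not depend on $h$ or $\eta$. Since the $\Pi_e$ are disjoint, $\sum_{e\in\mathcal E}e\le\lfloor m\rfloor$. Hence $\operatorname{lcm}\mathcal E$ is the order of a permutation of $\lfloor m\rfloor$ letters.

Repeat the construction with $h:=\operatorname{lcm}\mathcal E$. Then $w(h)=0$, so
$$-\eta\exp(L)\le\Phi(w)=c\le\lim_n\inf(v_{n+h}-v_n)=-d(-h).$$
As $\eta$ is arbitrary, $d(-h)=0$. By Lemma 7.1, $p$ exists and divides $h$. It is therefore the order of a power of the same permutation. □

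### Proof of Theorem 5.1(a)

Call integers $h_1,\dots,h_l\notin\mathcal N$ an *additive chain* if $d(\sum_ih_i)=\sum_id(h_i)$. Bounding such chains by means of commutativity is a device from the finite-dimensional theory; see [11, 12]. In the following version, measure replaces dimension and sublinear growth replaces compactness.

**7.3 Lemma.** An additive chain has at most $m-1$ terms.

Proof. Suppose that $l+1>m$. Put $s_i:=h_1+\dots+h_i$ for $0\le i\le l$, and $\mathcal I:=\{s_j-s_i:i<j\}$. Subadditivity shows that $d$ is positive on $\mathcal I$ and that $H:=s_l$ satisfies
$$d(H)=d(h)+d(H-h)\quad\text{for every }h\in\mathcal I.\tag{2}$$

Let $H$ be any integer satisfying (2). The $l+1$ sets $E(s_i,s_i+H)$ each have measure at least 1. So two of them, with indices $i<j$, share a point $\varphi$. Put $h:=s_j-s_i$. By (2), the inequalities
$$\varphi(s_j)-\varphi(s_i)\le d(h),\qquad\varphi(s_i+H)-\varphi(s_j)\le d(H-h)$$
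are both equalities. Adding $\varphi(s_j+H)-\varphi(s_j)=d(H)$ to the first, and using subadditivity, we obtain
$$d(H+h)=d(H)+d(h).$$

The integer $H+h$ again satisfies (2). Indeed, for $h'\in\mathcal I$,
$$d(H+h)=d(h')+d(H-h')+d(h)\ge d(h')+d(H+h-h')\ge d(H+h).$$
After $n$ repetitions we reach an integer $H_n$ with $|H_n|=O(n)$ and $d(H_n)\ge n\min_{\mathcal I}d$. This contradicts $d(h)=o(|h|)$. □

Now let $m<4$. For $\varphi\in\Sigma$, draw an arrow $s\to t$ when $t-s\notin\mathcal N$ and $\varphi\in E(s,t)$. Three consecutive arrows would give an additive chain with three terms, which Lemma 7.3 excludes. Define
$$\ell_\varphi(s):=\begin{cases}0&\text{if no arrow enters }s,\\ 1&\text{if an arrow enters }s\text{ and none leaves},\\ \frac12&\text{otherwise.}\end{cases}$$
We claim that

**7.4** $$\int(\ell_\varphi(t)-\ell_\varphi(s))^+\,\lambda(\mathrm d\varphi)\ge1\quad\text{whenever }h:=t-s\notin\mathcal N .$$

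Suppose first that there is no additive chain $(h,h')$. On $E(s,t)$, no arrow can then enter $s$ or leave $t$. The integrand equals 1 there, and 7.4 follows from Lemma 7.1(a).

Suppose instead that $(h,h')$ is an additive chain. On $E(s,t+h')$ we have $s\to t\to t+h'$, so $(\ell_\varphi(s),\ell_\varphi(t))=(0,\frac12)$. On $E(s-h',t)$ we have $s-h'\to s\to t$, so the pair equals $(\frac12,1)$. These two sets are therefore disjoint, and each contributes at least $\frac12$. This proves 7.4.

Take $N\ge2$ integers that are distinct modulo $\mathcal N$, and sum 7.4 over their ordered pairs. The function $\sum_{s,t}(\ell_t-\ell_s)^+$ is convex on $[0,1]^N$. Its maximum is attained at a vertex and equals $\lfloor N^2/4\rfloor$. Hence $N(N-1)\le m\lfloor N^2/4\rfloor$, that is,
$$m\ge4-\frac2{\lceil N/2\rceil}.$$
Thus $N\le2\lfloor2/(4-m)\rfloor$. This bounds the index of $\mathcal N$ in $\mathbb Z$, and Lemma 7.1(b) completes the proof. □

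### Proof of Theorems 4.2(c) and 5.1(b)

Now $\{v_n\}$ is bounded and $p$ exists. Put $S:=T^p$. By 2.3, Lemma 2.6 applies to any two sequences satisfying

**7.5** $$\sup(u_i-Su_i)\le o(1),\qquad\sup(Su_i'-u_i')\le o(1),$$

because then $\sup(u_i-u_i')\le\sup(Su_i-Su_i')+o(1)\le\sup(Tu_i-Tu_i')+o(1)$.

Choose a subsequence $\{u_i\}$ of $\{v_{np}\}$ that converges weakly in $L^2(\nu)$ to some $\bar u$ and satisfies
$$\Big|\int(u_i-\bar u)(u_j-\bar u)\,\mathrm d\nu\Big|\le1/i\quad\text{for }i<j.\tag{3}$$
Note that $\|Su_i-u_i\|\to0$. Put $\underline u:=\liminf_iu_i$ and $\omega:=\sup(\limsup_iu_i-\underline u)$. We shall show that $\omega=0$.

Suppose that $\omega>0$, and let $z_i:=\min\{\omega,(u_i-\underline u)^+\}$. Then $u_i-\underline u-z_i\to0$ boundedly and pointwise. Hence $z_i$ converges weakly to $z:=\bar u-\underline u$, and $0\le z\le\omega$ almost everywhere. By (3), $\int z_iz_j\,\mathrm d\nu\to\int z^2\,\mathrm d\nu$ as $i,j\to\infty$ with $i\ne j$.

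Fix $0<\eta<\omega/3$. There are a state $x$ and infinite index sets $I,I'$ such that $u_i(x)-u_j(x)\ge\omega-\eta$ for all $i\in I$ and $j\in I'$. In the next two paragraphs, $i\to\infty$ in $I$.

*Minimax models with $m<4$.* Take $u_i':=u_j$, where $j=j(i)\in I'$ and $j>i$. Lemma 2.6 gives $\liminf\nu\{u_i-u_j\ge\omega-2\eta\}\ge1$. Since $(z_i-z_j)^+\le z_i(\omega-z_j)/\omega$, we get
$$\omega-2\eta\le\liminf\int(z_i-z_j)^+\mathrm d\nu\le\frac1\omega\int z(\omega-z)\,\mathrm d\nu\le\frac m4\,\omega .$$
This is impossible for small $\eta$.

*CMP's with any finite $m$.* Let $u_i'$ be the mean of $u_j$ over $i$ distinct indices $j\in I'$ with $j>i$. Since $S$ is convex, 7.5 holds. By (3), $u_i'\to\bar u$ in $L^2(\nu)$. Lemma 2.6 therefore gives $\liminf\nu\{z_i-z\ge\omega-3\eta\}\ge1$. On this set, $z\le3\eta$ and $z_i\ge\omega-3\eta$ almost everywhere. Thus
$$\omega-3\eta\le\lim\int_{\{z\le3\eta\}}z_i\,\mathrm d\nu=\int_{\{z\le3\eta\}}z\,\mathrm d\nu\le3\eta m,$$
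which is again impossible for small $\eta$.

So $\omega=0$, and $\{u_i\}$ converges pointwise. In particular, $\nu\{u_i-u_j\ge\eta\}\to0$ as $i,j\to\infty$, for each $\eta>0$. Lemma 2.6 then forces $\limsup_{i,j}\sup(u_i-u_j)\le2\eta$. Hence $u_i$ converges uniformly to a function $u$ with $Su=u$.

Since $\|v_{np}-u\|$ is nonincreasing, it tends to zero. It follows that $v_{np+l}\to T^lu$ uniformly for each $l\ge0$. □

### Proof of Theorem 5.1(c)

We first show that the bounded sequence $\{v_n\}$ is relatively compact. Any sequence of indices tending to infinity has a subsequence $\{t_i\}$ such that $v_{t_i-l}$ converges weakly in $L^2(\nu)$ for every $l\ge0$. Put $\Delta_{ij}^l:=v_{t_i-l}-v_{t_j-l}$ and
$$\omega_l:=\sup_x\limsup_{i,j}\Delta^l_{ij}(x),\qquad\omega_l':=\limsup_{i,j}\|\Delta^l_{ij}\| .$$

The $\nu$-singular part of each $q(\cdot\mid k)$ has mass at most $1-\varepsilon$. The integrals of $\Delta_{ij}^{l+1}$ against the absolutely continuous part tend to zero. By Fatou's lemma,
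$$\limsup_{i,j}q\Delta_{ij}^{l+1}(k)\le(1-\varepsilon)\omega_{l+1}.$$
For fixed $x$, compactness in variation norm makes this uniform in $(a,b)$. Therefore $\omega_l\le(1-\varepsilon)\omega_{l+1}$, and boundedness gives $\omega_l=0$ for all $l$.

It follows that $\nu\{|\Delta_{ij}^{l+1}|>\eta\}\to0$ for each $\eta>0$. By 2.3, $\omega_l'\le\eta+(1-\varepsilon)\omega_{l+1}'$. Hence $\omega_0'=0$, which proves relative compactness.

Next we show that $\mathcal N\ne\{0\}$, using the compact group associated with a nonexpansive orbit (compare [4]). Suppose that $\mathcal N=\{0\}$. Then $\max\{d(t-s),d(s-t)\}$ is an invariant metric on $\mathbb Z$. It is at most $\|v_t-v_s\|$ for $s,t\ge0$, so $\mathbb Z$ is totally bounded. Its completion $\Gamma$ is a compact abelian group in which nonzero integers come arbitrarily close to 0.

Every $\varphi\in\Sigma$ extends to a 1-Lipschitz function on $\Gamma$. For $h\in\mathbb Z$, consider the closed set
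$$W_h:=\{(\varphi,s)\in\Sigma\times\Gamma:\varphi(s+h)-\varphi(s)=d(h)\}.$$
Its section at each integer $s$ has $\lambda$-measure at least 1. By closedness, the same holds at each $s\in\Gamma$. Let $\mu$ be the product of $\lambda$ and Haar probability. Then $\mu$ has mass $m$, and $\mu(W_h)\ge1$.

Put $l:=\lfloor m\rfloor$ and fix an integer $N\ge2lm$. Translation in $s$ is continuous in $L^1(\mu)$. We can therefore choose nonzero integers $h_1,\dots,h_N$ successively so close to 0 that
$$\mu\{(\varphi,s)\in W_{h_i}:(\varphi,s+h)\notin W_{h_i}\}<2^{-N-1}/N$$
whenever $h$ is a sum of terms $h_j$ with distinct indices $j>i$. These exceptional sets have total measure less than $\frac12$.

Let $G$ be the set of points lying in at least $l$ of the $W_{h_i}$. Then $N\le lm+N\mu(G)$, so $\mu(G)\ge\frac12$. Choose a nonexceptional point $(\varphi,s)\in G$, lying in the sets with indices $i_1>\dots>i_l$.

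Starting from $s$, take the steps $h_{i_1},\dots,h_{i_l}$ in this order. Each step $h$ increases $\varphi$ by exactly $d(h)$. So these steps form an additive chain with $l>m-1$ terms, contrary to Lemma 7.3.

Thus $p$ exists. A uniform limit point of $\{v_{np}\}$ is fixed by $T^p$, and convergence follows as at the end of the preceding proof. □

## REFERENCES

[1] M. Akian and S. Gaubert: Spectral theorem for convex monotone homogeneous maps, and ergodic control. Nonlinear Anal. *52* (2003), 637–679.

[2] A. Arapostathis and V. S. Borkar: Average cost optimal control under weak ergodicity hypotheses: Relative value iterations. arXiv:1902.01048.

[3] J. Bather: Optimal decision procedures for finite Markov chains, I–III. Adv. Appl. Probab. *5* (1973), 328–339, 521–540, 541–553.

[4] C. M. Dafermos and M. Slemrod: Asymptotic behavior of nonlinear contraction semigroups. J. Funct. Anal. *13* (1973), 97–106.

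[5] J. L. Doob: Stochastic Processes. Wiley, New York 1953.

[6] A. Federgruen and P. J. Schweitzer: Nonstationary Markov decision problems with converging parameters. J. Optim. Theory Appl. *34* (1981), 207–241.

[7] L. G. Gubenko and E. S. Statland: On controlled, discrete-time Markov decision processes. Theory Probab. Math. Statist. *7* (1975), 47–61.

[8] O. Hernández-Lerma: Approximation and adaptive control of Markov processes: Average reward criterion. Kybernetika *23* (1987), 265–288.

[9] C. J. Himmelberg, T. Parthasarathy and F. S. Van Vleck: Optimal plans for dynamic programming problems. Math. Oper. Res. *1* (1976), 390–394.

[10] M. Kurano: The existence of a minimum pair of state and policy for Markov decision processes under the hypothesis of Doeblin. SIAM J. Control Optim. *27* (1989), 296–307.

[11] B. Lemmens and M. Scheutzow: On the dynamics of sup-norm non-expansive maps. Ergodic Theory Dynam. Systems *25* (2005), 861–871.

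[12] R. D. Nussbaum: Omega limit sets of nonexpansive maps: finiteness and cardinality estimates. Differential Integral Equations *3* (1990), 523–540.

[13] M. Schäl: Average optimality in dynamic programming with general state space. Math. Oper. Res. *18* (1993), 163–172.

[14] P. J. Schweitzer and A. Federgruen: The asymptotic behavior of undiscounted value iteration in Markov decision problems. Math. Oper. Res. *2* (1977), 360–381.

[15] R. Sine: A nonlinear Perron–Frobenius theorem. Proc. Amer. Math. Soc. *109* (1990), 331–336.

[16] H. Yu: Average cost optimality inequality for Markov decision processes with Borel spaces and universally measurable policies. arXiv:2001.01357.
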